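# The Sample Complexity of Optimizing a Cone of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex objectives are usually assembled from simple pieces by taking nonnegative sums and affine changes of variables. We ask which classes of convex functions on $[0,1]^n$ that are closed under these operations can be minimized from polynomially many i.i.d. samples. Balkanski and Singer (2017) observed that polynomials of bounded degree can. Our main result is that nothing else can. If the class contains one function that is not a polynomial of degree less than $d$, then some constant accuracy requires $\Omega(n^{d/64-1})$ samples. This holds for every distribution, with exact function values, and even when all functions in the class are analytic. The characterization depends on the domain: we show that it fails on the Euclidean ball.

**Keywords:** Convex optimization, optimization from samples, recoverability, linear sketches

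## 1. Introduction

We study the task of minimizing a convex function that is seen only through its values at random points. Balkanski and Singer (2017) exhibited two extremes for this task. A maximum of two linear functions can require exponentially many samples, although it is PAC learnable. A polynomial of bounded degree requires few, because its coefficients solve a linear system.

Most convex models are of neither kind. The delay in a road network is a sum of convex functions of the loads on its links. A regression objective is a sum of losses applied to affine residuals. The cost in a geometric program is a sum of exponentials of affine functions. In each case the modeler knows the shape of the summands, but not their number, weights or arguments. One might hope that a smooth enough shape makes optimization from samples possible. We show that no amount of smoothness suffices.

### 1.1. A class can be hard even though one sample separates any two members

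Let $\phi(t)=\log(1+e^t)$ and consider the functions

$$f(\mathbf x)=c+\sum_j\alpha_j\,\phi(T_j(\mathbf x)),\qquad \alpha_j\ge 0,\quad T_j:[0,1]^n\to[0,1]\text{ affine}.\tag{1}$$

The hardness lemma of Balkanski and Singer needs functions that have different minimizers and yet coincide on the samples. The functions (1) are analytic, so two distinct ones differ almost everywhere, and that lemma does not apply. Nor can we count bits, since each label is an exact real number. Still, our result implies that this class is not optimizable from samples. The same is true for every convex $\phi$ other than a polynomial.

### 1.2. Optimization from samples and invariant cones

We use the model of Balkanski and Singer (2017). A sample of $f$ is a pair $(\mathbf x,f(\mathbf x))$ with $\mathbf x\sim\mathcal D$, and samples are independent. An algorithm is any measurable, possibly randomized, map. An *$\epsilon$-minimizer* of $f$ is a point where $f\le\min f+\epsilon$. To *$\epsilon$-recover* $f$ is to output $\tilde f$ with $\|\tilde f-f\|_\infty\le\epsilon$.

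**Definition 1** *A class $\mathcal F=(\mathcal F_n)_{n\ge1}$ is* optimizable from samples *if there are a polynomial $P$ and distributions $\mathcal D_n$ such that, for all $\epsilon,\delta\in(0,1)$, some algorithm given $P(n,1/\epsilon,1/\delta)$ samples of any $f\in\mathcal F_n$ returns an $\epsilon$-minimizer with probability at least $1-\delta$. It is* recoverable *if the same holds for $\epsilon$-recovering $f$.*

An arbitrary class can be optimizable for accidental reasons, such as a minimizer shared by all of its members. We consider classes that respect the basic rules for building convex functions.

**Definition 2** *An* invariant cone *is a sequence $\mathcal C=(\mathcal C_n)_{n\ge1}$, where $\mathcal C_n$ is a set of continuous convex functions on $[0,1]^n$, that is closed under two operations.*

1. ***Sums.*** *If $f,g\in\mathcal C_n$, $\alpha,\beta\ge0$ and $c\in\mathbb R$, then $\alpha f+\beta g+c\in\mathcal C_n$.*
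2. ***Substitution.*** *If $f\in\mathcal C_n$ and $T:[0,1]^k\to[0,1]^n$ is affine, then $f\circ T\in\mathcal C_k$.*

*Its* degree *is the least $d$ such that all members are polynomials of degree at most $d$, and is $\infty$ if there is no such $d$.*

The functions (1) form the smallest invariant cone that contains $\phi$. To fix the scale, optimizing a cone means optimizing its members with values in $[0,1]$.

*Which invariant cones of convex functions can be optimized from samples?*

### 1.3. Main result

The answer depends only on the degree.

**Theorem** *An invariant cone is optimizable from samples if and only if its degree is finite. If the degree is at most $d$, then $\binom{n+d}{d}$ samples suffice for exact minimization. If it is at least $d$, then there is a constant $\epsilon>0$ for which finding an $\epsilon$-minimizer with probability $2/3$ requires $\Omega(n^{d/64-1})$ samples from any distribution.*

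For example, for $p\ge1$ the regression objectives $c+\sum_j|\mathbf w_j^\intercal\mathbf x-b_j|^p$ are optimizable from samples exactly when $p$ is an even integer. Sums of logistic, Huber or exponential losses are not. The functions in our lower bound are PAC learnable from a number of samples logarithmic in $n$. A separation between learning and optimization therefore occurs inside every invariant cone of infinite degree.

Section 2 proves a lower bound for recovery, and Section 3 transfers it to optimization. Section 4 shows that both closure properties are needed, that $\epsilon$ must depend on $d$, and that the cube cannot be replaced by the Euclidean ball. We have not tried to optimize the constant $64$.

### 1.4. Technical overview

From one nonzero finite difference of order $d$, we build members of the cone that agree on $\{0,1\}^n$ with multiples of the $N=\binom nd$ parities of degree $d$. A sample of a mixture of these functions is a linear measurement of its weight vector. We hide a sign in the weights, so that it determines the sign of the mixture at one vertex.

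The main difficulty is that exact linear measurements are powerful. A sketch of size polylogarithmic in $N$ can draw a coordinate with probability nearly proportional to its weight (Monemizadeh and Woodruff, 2010), and this would reveal our sign. The rows of such a sketch are dependent. We show that *independent* rows need $N^{\Omega(1)}$ measurements, whatever their common distribution.

There are two steps. First, after a fixed subspace of small dimension is removed, independent rows are well conditioned. A small perturbation of the weights then acts like independent noise on the measurements. Second, in the presence of this noise, independence makes the joint effect of a weight on two rows negligible. Its effect on a single row cancels because parities are orthogonal.

We do not locate the minimizers of these mixtures. Instead we show that an optimizer can be used to recover the whole function, by running it on the same samples with many different linear terms added.

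### 1.5. Related work

**Optimization from samples.** The model is due to Balkanski, Rubinstein and Singer (2017). The closest work is that of Balkanski and Singer (2017), who give a hard convex class and the linear-system argument for polynomials. They also give a class of two functions that is optimizable but not recoverable. Theorem 11 shows that this cannot happen once linear terms may be added. Rosenfeld et al. (2018) characterize a weaker goal, which is to compete with points drawn from the distribution. Qian et al. (2026) give a sufficient condition in terms of accuracy along an optimizer's trajectory. We know of no earlier classification for the original goal.

**Optimization and recovery.** For deterministic algorithms on convex *symmetric* classes, optimization is as hard as uniform recovery (Wasilkowski, 1984; Novak, 1988). Krieg (2026) extends this to randomized algorithms, losing a factor in the error that is quadratic in the number of queries. A symmetric class of convex functions contains only affine functions, so these results do not cover our setting. Lemma 10 is an approximate form of the classical fact that a convex function is determined, up to a constant, by its subdifferential (Rockafellar, 1970).

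**Sums of ridge functions.** Polynomials are also the exception in the universal approximation theorem (Leshno et al., 1993), which needs coefficients of both signs and unbounded size. Berner et al. (2023) prove lower bounds for the uniform recovery of ReLU networks using functions of small support, which an analytic class lacks. Our parity construction adapts the orthogonal families of Goel et al. (2020a,b). They use them against statistical query algorithms, following Blum et al. (1994). Lemma 4 turns orthogonality into a lower bound against all algorithms that receive exact i.i.d. samples.

**Linear sketches.** We borrow two tools from this area. One is the use of Gaussian perturbations to limit the information in real measurements (Price and Woodruff, 2011). The other is the embedding of subspaces of $\ell_1$ by inverse exponential scalings (Woodruff and Zhang, 2013).

## 2. Impossibility of recovery from samples

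This section shows that a cone of large degree contains a class that is hard to recover. Section 2.1 gives a general criterion, which does not use convexity. Section 2.2 verifies it.

### 2.1. A general hardness lemma

**Definition 3** *Let $I=[N]\times\{-1,1\}$ and $\gamma>0$. Measurable functions $(f_b)_{b\in I}$ form a* $\gamma$-orthogonal system of size $N$ *if there are a finitely supported random point $\mathbf x^\star$ and signs $\sigma_a=\sigma_a(\mathbf x^\star)\in\{-1,1\}$ such that*

$$f_{a,\tau}(\mathbf x^\star)=\gamma\tau\sigma_a\ \text{ for all }(a,\tau)\in I,\qquad \mathbb E[\sigma_a\sigma_{a'}]=0\ \text{ for all }a\ne a'.$$

*We call $f_{\boldsymbol\lambda}=\sum_b\lambda_bf_b$ a* mixture *if $\boldsymbol\lambda\ge0$ and $\|\boldsymbol\lambda\|_1\le2$.*

**Lemma 4** *There is an absolute constant $N_0$ with the following property. For any $\gamma$-orthogonal system of size $N\ge N_0$ and any distribution $\mathcal D$, no algorithm given at most $N^{1/64}$ samples $\gamma/4$-recovers every mixture with probability $2/3$.*

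Throughout this subsection, asymptotics are as $N\to\infty$, and

$$m=\lfloor N^{1/64}\rfloor,\qquad s=\frac1{4m^5},\qquad k=m^{17}.$$

The sample points $\mathbf x_1,\dots,\mathbf x_m$ define i.i.d. *rows* $\mathbf c_i=(f_b(\mathbf x_i))_{b\in I}$, and the labels of $f_{\boldsymbol\lambda}$ are $\mathbf c_i^\intercal\boldsymbol\lambda$. Distances in $\mathbb R^I$ are measured in the normalized norm $\|\mathbf u\|=\frac1{2N}\sum_b|u_b|$.

**The rows.** The rows may be nearly linearly dependent, in which case an algorithm could cancel noise by combining labels. We first express them through better behaved vectors.

**Lemma 5** *There are $L\le m^3$ independent random vectors $\mathbf u_1,\dots,\mathbf u_L$ with $\|\mathbf u_l\|\le1$ and an $m\times L$ matrix $A$, all determined by the sample points, such that $\mathbf c_i=\sum_lA_{il}\mathbf u_l$ for all $i$. With probability at least $1-1/m$,*

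$$\|A^\intercal\boldsymbol\mu\|_2\le2m^{5/2}\Big\|\sum_i\mu_i\mathbf c_i\Big\|\qquad\text{for all }\boldsymbol\mu\in\mathbb R^m.\tag{2}$$

**Proof** The idea is that a large auxiliary sample approximates each row at least as well as the other rows do.

Draw $m^2$ additional independent groups of $m-1$ rows, and let $V$ be their span. Fix $i$ and regard $\{\mathbf c_j:j\ne i\}$ as one more group. The distances from $\mathbf c_i$ to the spans of these $m^2+1$ groups are exchangeable. Hence the last distance is strictly smaller than all the others with probability at most $1/(m^2+1)$. By a union bound, with probability at least $1-1/m$,

$$\rho_i:=\operatorname{dist}(\mathbf c_i,V)\le\operatorname{dist}\big(\mathbf c_i,\operatorname{span}\{\mathbf c_j:j\ne i\}\big)\quad\text{for all }i.\tag{3}$$

Fix a deterministic $V$, of dimension at most $m^3-m^2$, for which (3) has at least this probability.

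Write $\mathbf c_i=\mathbf c_i'+\rho_i\mathbf u_i$, where $\mathbf c_i'$ is the lexicographically first nearest point of $V$, and $\mathbf u_i=0$ if $\rho_i=0$. Let $\mathbf u_{m+1},\dots,\mathbf u_L$ be an Auerbach basis of $V$, that is, a basis of unit vectors whose coordinate functionals have norm one. Expanding each $\mathbf c_i'$ in this basis defines $A$. The vectors $\mathbf u_l$ are independent, since $\mathbf u_i$ depends only on $\mathbf x_i$ for $i\le m$ and the others are deterministic.

Assume (3) and let $\mathbf w=\sum_i\mu_i\mathbf c_i$. Then $|\mu_i|\rho_i\le\|\mathbf w\|$ for each $i$, and consequently $\|\sum_i\mu_i\mathbf c_i'\|\le(m+1)\|\mathbf w\|$. Every coordinate of $A^\intercal\boldsymbol\mu$ is therefore at most $(m+1)\|\mathbf w\|$ in absolute value, which gives (2). ■

**The noise.** For $b\in I$, let $E_b$ be standard exponential and $G_b$ standard Gaussian, all independent. Define a perturbation of the weights by

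$$\zeta_b=\frac{\ln N+G_b}{2NmE_b}.$$

Given the sample points and $E=(E_b)$, the vector $(\mathbf c_i^\intercal\boldsymbol\zeta)_{i\le m}$ is Gaussian. Let $\Sigma$ be its covariance matrix.

**Lemma 6** *With probability $1-o(1)$, we have $\boldsymbol\zeta\ge0$, $\|\boldsymbol\zeta\|_1<1/4$, and $\Sigma\succeq s^2AA^\intercal$.*

**Proof** With probability $1-o(1)$, all $|G_b|\le\ln N$ and all $E_b\ge N^{-2}$. On this event $\boldsymbol\zeta\ge0$. Since $\mathbb E[E_b^{-1}\mathbb 1_{E_b\ge N^{-2}}]\le2\ln N+1$, the expectation of $\|\boldsymbol\zeta\|_1$ restricted to this event is $O(\ln^2N/m)$. Markov's inequality gives the second claim.

For the third, let $\Phi(\mathbf w)=\max_b|w_b|/(2NE_b)$ and $t=m^{3/2}$. For a fixed $\mathbf w$ with $\|\mathbf w\|=1$,

$$\mathbb P[\Phi(\mathbf w)<1/t]=\prod_be^{-t|w_b|/(2N)}=e^{-t}.$$

Condition on the rows. The unit sphere of their span has a $1/(2tN^2)$-net of size at most $(6tN^2)^m=e^{o(t)}$. So with probability $1-o(1)$ we have $\Phi\ge1/t$ on the net. When all $E_b\ge N^{-2}$, the norm $\Phi$ satisfies $\Phi(\mathbf w)\le N^2\|\mathbf w\|$. It follows that $\Phi(\mathbf w)\ge\|\mathbf w\|/(2t)$ on the whole span. Together with (2), this gives, for $\mathbf w=\sum_i\mu_i\mathbf c_i$,

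$$\sqrt{\boldsymbol\mu^\intercal\Sigma\boldsymbol\mu}\ \ge\ \frac{\Phi(\mathbf w)}m\ \ge\ \frac{\|\mathbf w\|}{2m^{5/2}}\ \ge\ s\|A^\intercal\boldsymbol\mu\|_2.\qquad■$$

**The hidden sign.** We avoid the indices on which the rows are typically large. Let

$$B=\Big\{a\in[N]:\ \sum_{l\le L}\sum_{\tau=\pm1}\mathbb E|u_{l,(a,\tau)}|\le4L\Big\}.$$

The double sum averages to at most $2L$ over $a\in[N]$, so $|B|\ge N/2$. Draw $a_1,\dots,a_k$ uniformly from $B$, and draw $\omega_1,\dots,\omega_k$ with $\log_2\omega_j$ uniform on $[-1,0]$. These draws are independent of each other and of everything above. For $\theta\in\{-1,1\}$, set

$$\boldsymbol\xi^\theta=\frac1k\sum_{j=1}^k\omega_j\,\mathbf e_{(a_j,\ \theta\sigma_{a_j})},\qquad W_l^\theta=\mathbf u_l^\intercal\boldsymbol\xi^\theta+sZ_l\quad(l\le L),$$

where the $\mathbf e_b$ are standard basis vectors and the $Z_l$ are fresh independent standard Gaussians. Let $\Delta$ be the $L_1$ distance between the conditional densities of $W^{1}$ and $W^{-1}$, given $\mathbf x^\star$ and the sample points.

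**Lemma 7** *For some value of $\mathbf x^\star$, the expectation of $\Delta$ over the sample points is $O(1/m)$.*

**Proof** We take $\mathbf x^\star$ random and independent of the samples, and bound $\mathbb E\Delta$. We reduce first to one summand of $\boldsymbol\xi^\theta$ and then to one row.

Write $p_{\mathbf v}$ for the Gaussian density with mean $\mathbf v$ and identity covariance, in any dimension. Recall that $\|p_{\mathbf v}-p_0\|_{L_1}\le\|\mathbf v\|_1$. Let $\mathbf v^b=(u_{l,b}/(ks))_{l\le L}$. Then $W^\theta/s$ is a standard Gaussian vector plus the $k$ conditionally independent summands $\omega_j\mathbf v^{a_j,\theta\sigma_{a_j}}$. Change $\theta$ in one summand at a time. Since convolution does not increase $L_1$ distance,

$$\Delta\le k\,\Big\|\mathop{\mathbb E}_{a\in B,\ \omega}\big[\sigma_a\,(p_{\omega\mathbf v^{a,1}}-p_{\omega\mathbf v^{a,-1}})\big]\Big\|_{L_1}.\tag{4}$$

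*Pairs of rows.* For every $\mathbf v\in\mathbb R^L$,

$$\Big\|p_{\mathbf v}-p_0-\sum_l(p_{v_l\mathbf e_l}-p_0)\Big\|_{L_1}\le\sum_{l'<l}|v_{l'}||v_l|.\tag{5}$$

To see this, telescope $p_{\mathbf v}-p_0$ by shifting one coordinate at a time. The $l$-th term minus $(p_{v_l\mathbf e_l}-p_0)$ is a product of three factors in disjoint variables: $p_{(v_1,\dots,v_{l-1})}-p_0$, then $p_{v_l}-p_0$, then a density. Its $L_1$ norm is at most $|v_l|\sum_{l'<l}|v_{l'}|$.

For $a\in B$ and $\tau=\pm1$, independence of the $\mathbf u_l$ gives

$$\mathbb E\sum_{l'<l}|v^{a,\tau}_{l'}||v^{a,\tau}_l|\le\frac12\Big(\sum_l\mathbb E|v_l^{a,\tau}|\Big)^2\le\frac{8L^2}{k^2s^2}.$$

For $t\in\mathbb R$, let $\Gamma(t)=\mathbb E_\omega[p_{\omega t}]$, a density on $\mathbb R$. Apply (5) to both terms of (4). The copies of $p_0$ cancel, and we obtain

$$\mathbb E\Delta\le\frac{16L^2}{ks^2}+k\sum_{l,\tau}\mathbb E\,\Big\|\frac1{|B|}\sum_{a\in B}\sigma_a\,\Gamma(v_l^{a,\tau})\Big\|_{L_1}.\tag{6}$$

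*Single rows.* We have $\|\Gamma(t)-\Gamma(0)\|_{L_1}\le|t|$. If $t$ and $t'$ have the same sign, then $\|\Gamma(t)-\Gamma(t')\|_{L_1}\le2|\log_2(t/t')|$, because the laws of $\omega t$ and $\omega t'$ are already this close. Also $|v_l^b|\le2N/(ks)\le N$.

Let $\eta=m^{-21}$. Partition $[-N,N]$ into the interval $[-\eta,\eta]$ and intervals whose endpoints have ratio at most $2^\eta$. This takes $Q=O(m^{21}\ln m)$ cells. On each cell, $\Gamma$ stays within $2\eta$ of a single density.

Condition on the samples, fix $l$ and $\tau$, and let $B_q$ be the set of $a\in B$ for which $v_l^{a,\tau}$ lies in cell $q$. These sets do not depend on $\mathbf x^\star$, so orthogonality gives $\mathbb E|\sum_{a\in B_q}\sigma_a|\le\sqrt{|B_q|}$. Each expectation on the right of (6) is thus at most

$$2\eta+\frac1{|B|}\sum_q\sqrt{|B_q|}\le2\eta+\sqrt{2Q/N}=O(m^{-21}),$$

where we used $N\ge m^{64}$. Finally, $16L^2/(ks^2)\le256/m$ and $2kL\le2m^{20}$, so $\mathbb E\Delta=O(1/m)$. ■

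**Proof of Lemma 4** Fix $\mathbf x^\star$ as in Lemma 7. Draw $\theta$ uniformly and give the algorithm samples of $f_{\boldsymbol\lambda}$, where $\boldsymbol\lambda=\boldsymbol\xi^\theta+\boldsymbol\zeta$.

Condition on sample points and a value of $E$ for which $\Sigma\succeq s^2AA^\intercal$. The labels then have the law of $AW^\theta$ plus an independent Gaussian vector with covariance $\Sigma-s^2AA^\intercal$, whose mean does not depend on $\theta$. They are therefore no more informative about $\theta$ than $W^\theta$ is. By Lemmas 6 and 7, no algorithm guesses $\theta$ with probability above $1/2+o(1)$.

On the other hand, with probability $1-o(1)$ the function $f_{\boldsymbol\lambda}$ is a mixture and

$$\theta f_{\boldsymbol\lambda}(\mathbf x^\star)\ge\frac\gamma k\sum_j\omega_j-\gamma\|\boldsymbol\zeta\|_1>\frac\gamma4.$$

If the algorithm $\gamma/4$-recovered every mixture with probability $2/3$, the sign of $\tilde f(\mathbf x^\star)$ would equal $\theta$ with probability at least $2/3-o(1)$. This is a contradiction for large $N$. ■

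### 2.2. The construction

Fix an invariant cone $\mathcal C$ of degree at least $d\ge1$. We first extract a function of one variable.

**Lemma 8** *There is a $1/2$-Lipschitz $\phi\in\mathcal C_1$ with $|\phi|\le1/2$ such that*

$$\sum_{j=0}^d\binom dj\phi(j/d)=0\qquad\text{and}\qquad\kappa:=2^{-d}\sum_{j=0}^d(-1)^j\binom dj\phi(j/d)\ne0.$$

**Proof** Take a member $f$ of $\mathcal C$ that is not a polynomial of degree less than $d$. We claim that $\sum_j(-1)^j\binom djf(\mathbf p+\frac jd(\mathbf q-\mathbf p))\ne0$ for some $\mathbf p,\mathbf q$ in the cube.

Suppose not, and parametrize any segment by $[0,1]$. On each of the nested grids of step $1/(d2^r)$, the function $f$ agrees with a polynomial of degree less than $d$. These polynomials coincide, so by continuity $f$ is such a polynomial on the whole segment. Interpolating in one variable at a time shows that $f$ is a polynomial on the cube. Its total degree equals its degree on a generic segment, which is less than $d$. This is a contradiction.

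By continuity we may take $\mathbf p$ and $\mathbf q$ in the interior, so that $t\mapsto f(\mathbf p+t(\mathbf q-\mathbf p))$ is Lipschitz. Scale this function to be $1/2$-Lipschitz, and add a constant to make the first sum vanish. The result has a zero, so it is bounded by $1/2$. ■

**The functions.** For $S\subseteq[n]$ with $|S|=d$ and for $\tau=\pm1$, define

$$f_{S,\tau}(\mathbf x)=2^{-d}\sum_{\mathbf z\in\{0,1\}^S}\big(1+\tau(-1)^{\|\mathbf z\|_1}\big)\ \phi\Big(\frac1d\sum_{i\in S}|x_i-z_i|\Big).$$

Let $\mathcal H_n$ be the set of mixtures of these functions. From now on, Lipschitz constants on the cube refer to the $\ell_\infty$ norm.

**Lemma 9** *The functions $f_{S,\tau}$ form a $|\kappa|$-orthogonal system of size $\binom nd$. Every $f\in\mathcal H_n$ belongs to $\mathcal C_n$, is $1$-Lipschitz, and satisfies $|f|\le1$.*

**Proof** On the cube, $|x_i-z_i|$ is either $x_i$ or $1-x_i$. Each argument of $\phi$ is therefore a $1$-Lipschitz affine map into $[0,1]$. The coefficients in $f_{S,\tau}$ are nonnegative and sum to one. This proves the claims about $\mathcal H_n$.

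For $\mathbf x\in\{0,1\}^n$, substitute $z_i'=|x_i-z_i|$ in the sum. Lemma 8 gives

$$f_{S,\tau}(\mathbf x)=\tau\kappa\,(-1)^{\sum_{i\in S}x_i}.$$

Take $\mathbf x^\star$ uniform on $\{0,1\}^n$ and $\sigma_S=\operatorname{sign}(\kappa)(-1)^{\sum_{i\in S}x^\star_i}$. Distinct parities are orthogonal. ■

**Learnability.** The members of $\mathcal H_n$ are linear in $2\binom nd$ bounded features, with weights of $\ell_1$ norm at most $2$. By the standard bound for such predictors (Shalev-Shwartz and Ben-David, 2014, Chapter 26), $\mathcal H_n$ is PAC learnable under absolute loss, over every distribution, from $O((d\log n+\log(1/\delta))/\epsilon^2)$ samples.

## 3. From optimization to recovery

We now show that finding minimizers is no easier than recovering the function, and deduce the main theorem. For $\|\mathbf y\|_1\le1$, call $f^{\mathbf y}(\mathbf x)=f(\mathbf x)-\mathbf y^\intercal\mathbf x$ a *tilt* of $f$. Samples of $f$ provide samples of all its tilts at once.

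### 3.1. Recovering a function from the minimizers of its tilts

**Lemma 10** *Let $f$ and $g$ be convex and $1$-Lipschitz on $[0,1]^n$. Suppose that $f^{\mathbf y}$ and $g^{\mathbf y}$ have a common $\epsilon$-minimizer whenever $\|\mathbf y\|_1\le1$. Then $|(f-g)(\mathbf x)-(f-g)(\mathbf z)|\le4\sqrt\epsilon$ for all $\mathbf x,\mathbf z$.*

**Proof** Choose a subgradient $\mathbf p$ of $f$ at $\mathbf x$ and a subgradient $\mathbf q$ of $g$ at $\mathbf z$, both of $\ell_1$ norm at most one. Let $r=\lceil\epsilon^{-1/2}\rceil$ and $\mathbf y_j=\mathbf q+\frac jr(\mathbf p-\mathbf q)$. Set $\mathbf z_0=\mathbf z$ and $\mathbf z_r=\mathbf x$. For $0<j<r$, let $\mathbf z_j$ be a common $\epsilon$-minimizer for the tilt $\mathbf y_j$. Then for $1\le j\le r$,

$$f(\mathbf z_j)-f(\mathbf z_{j-1})\le\mathbf y_j^\intercal(\mathbf z_j-\mathbf z_{j-1})+\epsilon,$$

$$g(\mathbf z_j)-g(\mathbf z_{j-1})\ge\mathbf y_{j-1}^\intercal(\mathbf z_j-\mathbf z_{j-1})-\epsilon.$$

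The $\epsilon$ can be dropped from the first inequality when $j=r$ and from the second when $j=1$. Subtracting and summing gives

$$(f-g)(\mathbf x)-(f-g)(\mathbf z)\le\tfrac1r(\mathbf p-\mathbf q)^\intercal(\mathbf x-\mathbf z)+2(r-1)\epsilon\le4\sqrt\epsilon.$$

Exchanging $\mathbf x$ and $\mathbf z$ completes the proof. ■

**Theorem 11** *Let $\mathcal F$ be a class of convex $1$-Lipschitz functions on $[0,1]^n$, and let $\epsilon,\delta\in(0,1)$. Suppose that an algorithm, given any $\mathbf y$ with $\|\mathbf y\|_1\le1$ and $m$ samples from $\mathcal D$ of any $f\in\mathcal F$, returns an $\epsilon$-minimizer of $f^{\mathbf y}$ with probability $2/3$. Then every $f\in\mathcal F$ can be $8\sqrt\epsilon$-recovered with probability $1-\delta$ from $mR$ samples from $\mathcal D$, where*

$$R=\lceil18(n\ln(3/\epsilon)+\ln(1/\delta))\rceil.$$

Let $Y$ be an $\epsilon$-net of the $\ell_1$ unit ball with $|Y|\le(3/\epsilon)^n$. Let $\mathcal G$ be a finite $\epsilon$-net, in the uniform norm, of the compact set of convex $1$-Lipschitz functions that vanish at $0$.

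> **Algorithm 1** Recovery by majority vote over tilts.
>
> **Input:** $R$ batches of $m$ samples, the first sample being $(\mathbf x_1,f(\mathbf x_1))$
>
> **for** each $\mathbf y\in Y$ and each batch $j$ **do** $\mathbf x_{\mathbf y,j}\leftarrow$ the optimizer's output on $\mathbf y$ and batch $j$
>
> $g\leftarrow$ the first member of $\mathcal G$ such that, for every $\mathbf y\in Y$, more than half of the points $\mathbf x_{\mathbf y,j}$ are $3\epsilon$-minimizers of $g^{\mathbf y}$ (or $0$ if there is none)
>
> **return** $\tilde f=g+f(\mathbf x_1)-g(\mathbf x_1)$

**Proof** By Hoeffding's inequality, with probability at least $1-|Y|e^{-R/18}\ge1-\delta$, for every $\mathbf y\in Y$ more than half of the points $\mathbf x_{\mathbf y,j}$ are $\epsilon$-minimizers of $f^{\mathbf y}$. Assume this holds. The member of $\mathcal G$ closest to $f-f(0)$ passes the test, so the chosen $g$ passes it too.

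Two majorities intersect, so $f^{\mathbf y}$ and $g^{\mathbf y}$ share a $3\epsilon$-minimizer for each $\mathbf y\in Y$. Moving $\mathbf y$ by $\epsilon$ changes the difference between two values of a tilt by at most $\epsilon$. Hence they share a $4\epsilon$-minimizer for every $\mathbf y$ in the ball. Lemma 10 with $\mathbf z=\mathbf x_1$ gives $\|\tilde f-f\|_\infty\le8\sqrt\epsilon$. ■

In particular, a class of convex $1$-Lipschitz functions that is closed under $f\mapsto f^{\mathbf y}/2$ is optimizable from samples if and only if it is recoverable.

### 3.2. The characterization

**Theorem 12** *Let $\mathcal C$ be an invariant cone and let $d\ge1$.*

1. *If $\mathcal C$ has degree at most $d$, then $\binom{n+d}d$ uniform samples almost surely determine any $f\in\mathcal C_n$.*
2. *If $\mathcal C$ has degree at least $d$, there are $\epsilon,c>0$, depending only on $\mathcal C$ and $d$, such that the following holds for all large $n$ and every distribution. An algorithm that finds an $\epsilon$-minimizer of each $[0,1]$-valued $f\in\mathcal C_n$ with probability $2/3$ needs at least $c\,n^{d/64-1}$ samples.*

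*Consequently, $\mathcal C$ is optimizable from samples if and only if its degree is finite.*

**Proof** Part 1 is the linear-system argument of Balkanski and Singer (2017). The determinant of the matrix of monomials is a nonzero polynomial in the sample points, so it is almost surely nonzero.

For part 2, we first find approximately linear functions in the cone. The function $\phi$ of Lemma 8 is not constant, so $\phi'(t_0)$ exists and is nonzero for some $t_0\in(0,1)$. For small $h>0$, the function

$$\ell_{\mathbf y}(\mathbf x)=\frac1h\left[\phi\Big(t_0-\frac{h\,\mathbf y^\intercal\mathbf x}{\phi'(t_0)}\Big)-\phi(t_0)\right]$$

belongs to $\mathcal C_n$, and it converges uniformly to $-\mathbf y^\intercal\mathbf x$ as $h\to0$. Set $\epsilon=2^{-13}\kappa^2$ and choose $h$ so that the error is at most $\epsilon$ for all $\|\mathbf y\|_1\le1$.

Suppose that an optimizer for $\mathcal C_n$ uses $m$ samples. For $f\in\mathcal H_n$, the function $(f+\ell_{\mathbf y}+3)/6$ belongs to $\mathcal C_n$ and has values in $[0,1]$. Its samples can be computed exactly from those of $f$. Each of its $\epsilon$-minimizers is an $8\epsilon$-minimizer of $f^{\mathbf y}$.

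By Theorem 11, $O(mn\log(1/\epsilon))$ samples then recover each $f\in\mathcal H_n$ to within $8\sqrt{8\epsilon}=|\kappa|/4$, with probability $2/3$. By Lemmas 4 and 9, this number of samples exceeds $\binom nd^{1/64}$. Hence $m\ge c\,n^{d/64-1}$.

If the degree is infinite, part 2 applies to every $d$, which rules out any polynomial $P$ in Definition 1. ■

## 4. The limits of the characterization

We end by showing that several natural strengthenings of Theorem 12 are false.

**Both closure properties are needed.** The functions $\alpha e^{\mathbf w^\intercal\mathbf x}+c$ with $\alpha\ge0$ are closed under substitution. The signs of $f(\mathbf e_i)-f(0)$ reveal a minimizer, so they are optimizable from samples.

The separable convex functions $\sum_if_i(x_i)$ are closed under sums. If such a function has values in $[0,1]$ and $t_i$ minimizes $f_i$, then every point of the interval $(1-h)t_i+[0,h]$ is an $h$-minimizer of $f_i$. A grid of step $h=\epsilon/n$ on each axis therefore suffices.

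Here and below, point sets $X_\epsilon$ of size $\operatorname{poly}(n,1/\epsilon)$ yield a single distribution as in Definition 1: with probability $2^{-j}$, draw a uniform point of $X_{2^{-j}}$.

**The accuracy must depend on $d$.** Take $\phi(t)=e^t$ in (1), so that $f=c+\sum_j\alpha_je^{\mathbf w_j^\intercal\mathbf x}$ with $\|\mathbf w_j\|_1\le1$. If $f$ has values in $[0,1]$, then

$$\sum_j\alpha_j\big(e^{\mathbf w_j^\intercal\mathbf x/2}-1\big)^2=f(\mathbf x)-2f(\mathbf x/2)+f(0)\le2.$$

Thus $\sum_j\alpha_j(\mathbf w_j^\intercal\mathbf x)^2=O(1)$ on the cube. It follows that the Taylor polynomial of degree $r\ge1$ at $0$ has error $O(1/r!)$, and that all partial derivatives of order at least two are $O(1)$. Finite differences on $\binom{n+r}r$ points give this polynomial to any precision. So for each fixed $\epsilon$, this cone needs only polynomially many samples. By Theorem 12, the exponent must grow without bound as $\epsilon\to0$.

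**The domain matters.** Replace the cubes in Definition 2 by the Euclidean unit balls $\mathbb B_n$. An affine map between unit balls has a linear part of norm at most one. The functions

$$f(\mathbf x)=c+\sum_j\alpha_je^{\mathbf w_j^\intercal\mathbf x},\qquad\alpha_j\ge0,\quad\|\mathbf w_j\|_2\le1,\tag{7}$$

therefore form an invariant cone of infinite degree.

**Theorem 13** *The functions (7) that map $\mathbb B_n$ to $[0,1]$ are recoverable, and hence optimizable from samples.*

The proof is in Appendix A.

## Appendix A. Missing analysis from Section 4

We construct one interpolation formula that works for all the exponentials in (7). It combines the reproducing formula of Bargmann (1961) with random features (Rahimi and Recht, 2007).

**Lemma 14** *For every $\eta\in(0,1/2)$ there are a set $X\subset\frac12\mathbb B_n$ of $\operatorname{poly}(n,1/\eta)$ points and continuous functions $\beta_{\mathbf t}:\mathbb B_n\to\mathbb R$ such that*

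$$\Big|e^{\mathbf w^\intercal\mathbf x}-\sum_{\mathbf t\in X}\beta_{\mathbf t}(\mathbf x)e^{\mathbf w^\intercal\mathbf t}\Big|=O(\eta)\qquad\text{for all }\mathbf w,\mathbf x\in\mathbb B_n.$$

**Proof** Let $\mathbf z=\mathbf p+\mathrm i\mathbf q$, where $\mathbf p$ and $\mathbf q$ are independent centered Gaussian vectors with covariance half the identity. The Gaussian moment generating function gives

$$e^{\mathbf w^\intercal\mathbf x}=\mathbb E\big[e^{\mathbf w^\intercal\mathbf z}\,\overline{e^{\mathbf x^\intercal\mathbf z}}\big].$$

Define $\Theta(a+\mathrm ib)=\min(e^a,1/\eta)\,e^{\mathrm ib}$. This function is bounded by $1/\eta$ and is $1/\eta$-Lipschitz. For $\mathbf w\in\mathbb B_n$,

$$\mathbb E|e^{\mathbf w^\intercal\mathbf z}|^2\le e,\qquad\mathbb E|e^{\mathbf w^\intercal\mathbf z}-\Theta(\mathbf w^\intercal\mathbf z)|^2\le\eta^2\,\mathbb Ee^{4\mathbf w^\intercal\mathbf p}\le e^4\eta^2.$$

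By Cauchy–Schwarz, replacing both exponentials by $\Theta$ changes the expectation by $O(\eta)$.

Draw $J$ independent copies $\mathbf z_j=\mathbf p_j+\mathrm i\mathbf q_j$. Their average Euclidean norm is at most $2\sqrt n$ with probability at least $1/2$. In that case the average in (8) below is $O(\eta^{-2}\sqrt n)$-Lipschitz in $(\mathbf w,\mathbf x)$. Apply Hoeffding's inequality on an $\eta^3/\sqrt n$-net of $\mathbb B_n\times\mathbb B_n$. For some $J=O(n\eta^{-6}\log(n/\eta))$, we obtain fixed vectors $\mathbf z_j$, each of norm at most $2J\sqrt n$, such that

$$\Big|e^{\mathbf w^\intercal\mathbf x}-\frac1J\sum_j\Theta(\mathbf w^\intercal\mathbf z_j)\,\overline{\Theta(\mathbf x^\intercal\mathbf z_j)}\Big|=O(\eta)\qquad\text{for all }\mathbf w,\mathbf x\in\mathbb B_n.\tag{8}$$

On the square $|a|,|b|\le2J\sqrt n$, Bernstein approximation gives a polynomial $\Pi(a,b)$ within $\eta^2$ of $\Theta(a+\mathrm ib)$, of degree $r=\operatorname{poly}(n,1/\eta)$ in each variable. For small enough $h>0$, the function

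$$\Pi\Big(\frac{e^{ha}-1}h,\frac{e^{hb}-1}h\Big)$$

is within $2\eta^2$ of $\Theta(a+\mathrm ib)$ on this square. At $(a,b)=(\mathbf w^\intercal\mathbf p_j,\mathbf w^\intercal\mathbf q_j)$, it is a fixed linear combination of the values $e^{\mathbf w^\intercal\mathbf t}$, where $\mathbf t=h(l\mathbf p_j+l'\mathbf q_j)$ for integers $0\le l,l'\le r$.

Let $X$ consist of these points, of which there are at most $J(r+1)^2$. They lie in $\frac12\mathbb B_n$ when $h$ is small. Substituting in (8) adds an error of at most $2\eta$, and taking real parts completes the proof. ■

**Proof of Theorem 13** The weights $\alpha_j$ may have a very large sum, so we interpolate the Hessian of $f$. Since $e^t+e^{-t}-2\ge t^2$,

$$\sum_j\alpha_j\|\mathbf w_j\|_2^2\le\sum_{i=1}^n\big(f(\mathbf e_i)+f(-\mathbf e_i)-2f(0)\big)\le2n.$$

We have $\nabla^2f(\mathbf x)=\sum_j\alpha_j\mathbf w_j\mathbf w_j^\intercal e^{\mathbf w_j^\intercal\mathbf x}$. Lemma 14 therefore gives, in operator norm,

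$$\Big\|\nabla^2f(\mathbf x)-\sum_{\mathbf t\in X}\beta_{\mathbf t}(\mathbf x)\nabla^2f(\mathbf t)\Big\|=O(n\eta)\qquad\text{for all }\mathbf x\in\mathbb B_n.$$

The second and third derivatives of $f$ are bounded by $2en$ on $\mathbb B_n$. Finite differences thus give $\nabla f(0)$ and all the matrices $\nabla^2f(\mathbf t)$ to any prescribed precision, from $O(n^2|X|)$ points that do not depend on $f$. Since the $\beta_{\mathbf t}$ are bounded, we can choose this precision so that $\nabla^2f$ is known to within $O(n\eta)$ everywhere.

Taylor's formula at $0$ with integral remainder then gives $f$ to within $O(n\eta)$ on $\mathbb B_n$. Take $\eta$ to be a small multiple of $\epsilon/n$, and turn the resulting point sets into a distribution as in Section 4. Finally, a minimizer of an $\epsilon/2$-recovery of $f$ is an $\epsilon$-minimizer of $f$. ■
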